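# How Many Features Does Rounding Need? Non-Negative Factors and the Rounding Rank of Almost All Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary matrix can be stored as a low-rank real matrix together with a rounding threshold. Neumann, Gemulla, and Miettinen characterized the smallest possible rank by points and hyperplanes, and showed that non-negative factors of rank one give exactly the nested matrices. What do non-negative factors of higher rank give? And how large is the required dimension? We characterize non-negative rounding rank $k$ for every $k$ and show that non-negativity costs at most one dimension, which is sharp. We then prove that, for almost all $n\times n$ binary matrices, both ranks lie between $n/9$ and $2n/9$. The classical bounds are $n/32$ and $(1/2+o(1))n$.

## I. Introduction

Suppose an analyst has $n$ objects, each with $n$ binary labels. She wants to give the objects numerical features from which linear classifiers recover every label. Neumann, Gemulla, and Miettinen [1] showed that the number of features she needs is the *rounding rank* of the label matrix. They also proved that a non-zero matrix has *non-negative* rounding rank one if and only if it is nested.

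These two theorems leave two questions open. The nestedness theorem covers only rank one; for higher ranks, [1] shows that non-negativity costs at most two dimensions. The geometric theorem does not say how large the dimension is. For this, [1] quotes Alon, Frankl, and Rödl [2], whose bounds for a typical matrix differ by a factor of 16.

We answer the first question completely. Theorem 1 describes the matrices of non-negative rounding rank at most $k$, and its case $k=1$ is the nestedness theorem. For the second question, Theorem 3 reduces the factor 16 to less than 2 by improving both bounds.

Most of the work goes into the upper bound $2n/9$, which needs a non-linear construction. A fixed linear space of matrices must have dimension at least $(1/2-o(1))n^2$ to realize most sign patterns [5]. Matrices of rank $r$ have $2nr-r^2$ degrees of freedom, and this number reaches $n^2/2$ only at $r\approx0.293n$. At rank $2n/9$ it is below $0.4n^2$. Rounded low-rank matrices therefore store more than 2.5 random bits per parameter, whereas linear models store two.

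## II. Definitions, Background, and Theory

### A. Definitions

Let $B\in\{0,1\}^{m\times n}$, and let $B^\pm$ be obtained by changing its zeros to $-1$. The function $\operatorname{round}_\tau$ maps entries that are at least $\tau$ to 1 and all others to 0. We write $x_+=\max(x,0)$.

**Rounding rank.** The rounding rank $\operatorname{rrank}_\tau(B)$ is the least $k$ with $B=\operatorname{round}_\tau(LR^T)$ for some $L\in\mathbb R^{m\times k}$ and $R\in\mathbb R^{n\times k}$. Requiring $L,R\ge0$ defines $\operatorname{rrank}^+_\tau(B)$, for which we always assume $\tau>0$.

**Sign rank.** For a $\pm1$ matrix $S$, $\operatorname{srank}(S)$ is the least rank of a matrix $X$ with $S_{ij}X_{ij}>0$ for all $i,j$. Adding a suitable constant to all entries shows that
$$|\operatorname{rrank}_\tau(B)-\operatorname{srank}(B^\pm)|\le1.\tag{1}$$

### B. Related Work

Alon, Frankl, and Rödl [2] proved that almost all $n\times n$ sign matrices have sign rank at least $n/32$, and that all have sign rank at most $(1/2+o(1))n$. Optimizing the counting argument based on Warren's theorem [3], [4] raises the lower bound to about $0.07n$. We know of no better published constants.

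The geometric view of sign rank goes back to Paturi and Simon [6]. Our proof of Theorem 1 uses barycentric coordinates to obtain non-negative factors. Similar devices appear in communication protocols [6], [7] and in semi-non-negative factorization [8].

Our upper bound uses graph matrices, whose norms were bounded by Ahn, Medarametla, and Potechin [9]. Jones and Pesenti [10] showed that tree-shaped graph polynomials behave like Hermite polynomials in Gaussians. We adapt their counting to series-parallel graphs, where both the classical and the free Wick formula [11], [12] arise. Our fixed-point equation is modeled on the message-passing iterations of Bolthausen [13] and Ma and Ping [14]. The lower bound counts critical points, as in work on maximum likelihood degree [15].

### C. Characterization of Non-Negative Rounding Rank

A hyperplane in $\mathbb R^k$ is *non-vertical* if it is the graph of an affine function of the first $k-1$ coordinates.

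**Theorem 1.** *For $k\ge1$ and $\tau>0$, the following are equivalent.*

1. $\operatorname{rrank}^+_\tau(B)\le k$.
2. *There are $a_i,b_j\in\mathbb R$ and $x_i,y_j\in\mathbb R^{k-1}$ with $B^\pm_{ij}\,(a_i+b_j+\langle x_i,y_j\rangle)>0$ for all $i,j$.*
3. *There are $m$ points and $n$ non-vertical hyperplanes in $\mathbb R^k$ such that point $i$ is strictly above hyperplane $j$ if $B_{ij}=1$, and strictly below it otherwise.*

*Proof.* $2\Leftrightarrow3$: Use the points $(x_i,a_i)$ and the graphs of $x\mapsto-b_j-\langle x,y_j\rangle$.

$1\Rightarrow2$: Let $B=\operatorname{round}_\tau(LR^T)$ with $L,R\ge0$. After increasing all entries of $L$ and $R$ slightly, they are positive and $\langle L_i,R_j\rangle-\tau$ has the strict sign $B^\pm_{ij}$. With $\ell_i=\sum_hL_{ih}$,
$$\frac{\langle L_i,R_j\rangle-\tau}{\ell_i}=-\frac{\tau}{\ell_i}+R_{jk}+\sum_{h<k}\frac{L_{ih}}{\ell_i}(R_{jh}-R_{jk}),$$
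which has the required form.

$2\Rightarrow1$: Take a simplex with vertices $z_1,\dots,z_k$ that contains all $x_i$. Write $x_i=\sum_h\lambda_{ih}z_h$ as a convex combination. For large $t$, the numbers
$$L_{ih}=\frac{\tau\lambda_{ih}}{t-a_i},\qquad R_{jh}=t+b_j+\langle z_h,y_j\rangle$$
are non-negative, and $\langle L_i,R_j\rangle-\tau=\tau(a_i+b_j+\langle x_i,y_j\rangle)/(t-a_i)$. ∎

**Nested matrices.** For $k=1$, statement 2 says that row $i$ has its ones in $\{j:b_j>-a_i\}$. Such numbers exist exactly when the supports of the rows form a chain. This is the nestedness theorem of [1].

### D. Comparison of the Ranks

**The cost of non-negativity.** Theorem 1 gives the sharp form of the bound $\operatorname{rrank}^+_\tau\le\operatorname{rrank}_\tau+2$ from [1].

**Proposition 2.** *For all $B$ and $\tau>0$,*
$$\operatorname{rrank}_\tau(B)\le\operatorname{rrank}^+_\tau(B)\le\min\{\operatorname{rrank}_\tau(B),\operatorname{srank}(B^\pm)\}+1.$$
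*For every $k\ge1$, some $B$ has $\operatorname{rrank}_\tau(B)=k$ and $\operatorname{rrank}^+_\tau(B)=k+1$.*

*Proof.* The first inequality is immediate. The second follows from Theorem 1 with constant $a_i$ and $b_j=0$.

Let the columns of $B$ be all non-constant vectors in $\{0,1\}^{k+1}$. In each column, replace the ones by $\tau$ and the zeros by the negative number that makes the column sum vanish. This shows $\operatorname{rrank}_\tau(B)\le k$.

Suppose statement 2 holds for this $k$. There is $\lambda\neq0$ with $\sum_i\lambda_i(1,x_i)=0$, and we may assume $\sum_i\lambda_ia_i\le0$. As $\lambda$ has entries of both signs, some column $j$ has its ones exactly where $\lambda_i>0$. Then
$$0<\sum_i\lambda_i(a_i+b_j+\langle x_i,y_j\rangle)=\sum_i\lambda_ia_i,$$
a contradiction. So $\operatorname{rrank}^+_\tau(B)\ge k+1$, and both equalities follow. ∎

**Typical matrices.** Our main result is the following.

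**Theorem 3.** *Let $B$ be uniformly random in $\{0,1\}^{n\times n}$. With probability tending to 1,*
$$0.113\,n<\operatorname{srank}(B^\pm)<0.222\,n.$$
*Consequently, with probability tending to 1, the rounding rank for every threshold and the non-negative rounding rank for every positive threshold lie between $n/9$ and $2n/9$.*

The second statement follows from the first by (1) and Proposition 2. We prove the upper bound in Section III and the lower bound in Section IV.

## III. Constructing the Decomposition

Write $S=B^\pm$. We build a Hilbert space whose elements can be read in two ways: as limits of matrices computed from $S$, and as limits of single entries of those matrices. We then find an element that has low rank in the first reading and the correct sign in the second.

### A. Repairing Small Errors

It suffices to get the signs approximately right.

**Lemma 4.** *For every $\delta\in(0,1)$ there is $\eta>0$ such that, for large $n$, any $X$ with $\sum_{ij}(1-S_{ij}X_{ij})_+^2\le\eta n^2$ satisfies $\operatorname{srank}(S)\le\operatorname{rank}X+2\delta n$.*

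*Proof.* By Kashin's theorem [16], there are $\varepsilon=\varepsilon(\delta)>0$ and, for large $n$, a subspace $W\subseteq\mathbb R^n$ of codimension at most $\delta n$ on which $\|w\|_1\ge\varepsilon\sqrt n\,\|w\|_2$. Put $\eta=\varepsilon^2\delta$. All but at most $\delta n$ columns $j$ satisfy $\sum_i(1-S_{ij}X_{ij})_+^2<\varepsilon^2n$.

For such a column $X_j$, the space $W^\perp+\mathbb RX_j$ contains a vector with the strict signs of $S_j$. Otherwise, separating this space from the open orthant gives $0\ne w\in W$ with $w\perp X_j$ and $S_{ij}w_i\ge0$ for all $i$. But then
$$0=\sum_i|w_i|S_{ij}X_{ij}>\|w\|_1-\varepsilon\sqrt n\,\|w\|_2\ge0.$$
Use these vectors as the new columns, and use $S_j$ itself for the remaining columns. ∎

### B. Diagrams

A *diagram* is a simple bipartite graph with row vertices, column vertices, and two terminals called source and sink. Diagrams are generated by three rules.

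- A single edge is a diagram.
- *Series composition* identifies the sink of one diagram with the source of another, if these have the same type.
- *Parallel composition* identifies the sources of two diagrams and also their sinks. Both diagrams must run from row to column, or both from column to row, and at most one may have adjacent terminals.

We identify diagrams under isomorphisms that preserve types, source, and sink. Edges and parallel compositions are called *letters*, and series compositions are called *series diagrams*. Induction on the rules gives three facts.

- **(F1)** Every vertex lies on a simple path from source to sink.
- **(F2)** Splitting at the cut vertices writes a diagram uniquely as a word of letters composed in series.
- **(F3)** A row-to-column diagram is uniquely a parallel composition of at most one edge and a multiset of series diagrams. The latter correspond to the components left after deleting the terminals.

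Regard the row and column indices of $S$ as disjoint sets. For a diagram $D$ with $k$ non-terminal vertices, put
$$Z_D(i,j)=n^{-k/2}\sum_\pi\prod_{e\in E(D)}S_{\pi(e)},\qquad M_D=Z_D/\sqrt n.$$
Here $\pi$ runs over the injective, type-preserving placements of the vertices that send the source to $i$ and the sink to $j$. For each type we also allow an empty word $1$, with $M_1=I$.

We extend $Z$ and $M$ linearly to finite combinations of words with common terminal types. Declare distinct words orthogonal, with $\|D\|^2=|\operatorname{Aut}D|$ and $\|1\|=1$. By (F2), the norm of a word is the product of the norms of its letters. Write $\otimes$ for concatenation, $*$ for exchanging the terminals, and $c$ for the row-to-column edge. Thus $M_c=S/\sqrt n$ and $M_{a^*}=M_a^T$.

Let $\mathcal H$ be the completed span of the row-to-column diagrams. Then
$$\mathcal H=\mathbb Rc\oplus\mathcal S\oplus\mathcal P,$$
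where $\mathcal S$ and $\mathcal P$ are the closed spans of the series diagrams and of the parallel compositions.

**The matrix reading.** Multiply words of compatible types by the free Wick rule
$$(a_r\otimes\dots\otimes a_1)(b_1\otimes\dots\otimes b_s)=\sum_{\ell=0}^{\min(r,s)}\Big(\prod_{h\le\ell}\langle a_h^*,b_h\rangle\Big)\,a_r\otimes\dots\otimes a_{\ell+1}\otimes b_{\ell+1}\otimes\dots\otimes b_s.\tag{2}$$
For a random $n\times n$ matrix $A$, let $\|A\|_q=\big(\tfrac1n\mathbb E\operatorname{tr}[(AA^T)^{q/2}]\big)^{1/q}$. These norms satisfy Hölder's inequality.

**Lemma 5.** *For finite combinations $a,b$ of compatible types and every $q\in[2,\infty)$,*
$$\|M_a\|_2\to\|a\|,\qquad\|M_a\|_q=O(1),\qquad\|M_aM_b-M_{ab}\|_q\to0.$$

In particular, the product (2) is associative.

**The entry reading.** Take a uniform sign $\sigma$ and, for each row-to-column series diagram $D$, a centered Gaussian $G_D$ of variance $|\operatorname{Aut}D|$, all independent. Identify the parallel composition of $\epsilon\in\{0,1\}$ edges and series diagrams $D_1,\dots,D_r$ with
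$$\sigma^\epsilon\,{:}G_{D_1}\cdots G_{D_r}{:}\,,$$
where the colons denote the Wick (Hermite) product [11].

By (F3) and the completeness of Hermite polynomials, this identifies $\mathcal H$ isometrically with the square-integrable, mean-zero functions of these variables. The edge $c$ becomes $\sigma$. The space $\mathcal S$ becomes a space of jointly Gaussian variables independent of $\sigma$.

**Lemma 6.** *For every finite combination $a\in\mathcal H$, every $\gamma\in\mathbb R$, and every entry $(i,j)$,*
$$\mathbb E\,(\gamma-S_{ij}Z_a(i,j))_+^2\to\mathbb E\,(\gamma-\sigma a)_+^2.$$

Both lemmas are proved in the appendix.

### C. A Low-Rank Map

By the Marchenko–Pastur theorem [17], the empirical eigenvalue distribution of $SS^T/n$ converges weakly in probability to a law $\nu$. This is the law of $4\cos^2\psi$, where $\psi$ has density $\frac4\pi\sin^2\psi$ on $[0,\pi/2]$.

Fix $\psi_0=0.845$ and $\lambda=4\cos^2\psi_0$. We need four integrals over $\{x>\lambda\}$.

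| Symbol | Integral | Closed form | Rounded value |
|---|---|---|---|
| $\alpha$ | $\int d\nu$ | $(2\psi_0-\sin2\psi_0)/\pi$ | 0.22189 |
| $\rho$ | $\int x\,d\nu$ | $(4\psi_0-\sin4\psi_0)/(2\pi)$ | 0.57553 |
| $s_1$ | $\int x^{-1}d\nu$ | $(\tan\psi_0-\psi_0)/\pi$ | 0.08974 |
| $s_2$ | $\int x^{-2}d\nu$ | $\tan^3\psi_0/(12\pi)$ | 0.03796 |

For a polynomial $u$ and a finite combination $g\in\mathcal P$, put $K=u(cc^*)$, $P=cc^*K$, $Q=1-P$, and $P'=c^*Kc$. Define
$$Y(u,g)=\Big(cc^*+Q\big(gc^*+\tfrac12cg^*\big)\Big)\,K\,(c+g).\tag{3}$$
The middle factor $K$ will control the rank.

The elements $K,P,Q,P'$ are combinations of words in $c$ and $c^*$, and these letters are orthogonal to $g$ and $g^*$. So (2) gives
$$\begin{aligned}Y(u,g)={}&Pc+\tfrac12\|g\|^2\langle K,1\rangle\,Qc\\&+P\otimes g+Q\otimes g\otimes P'+\tfrac12\,Qc\otimes g^*\otimes Kc\\&+Q\otimes g\otimes c^*K\otimes g+\tfrac12\,Qc\otimes g^*\otimes K\otimes g.\end{aligned}\tag{4}$$
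Inner products of such concatenations factor, because a word splits uniquely at its non-edge letters. By Lemma 5 and the Marchenko–Pastur theorem,
$$\|u(cc^*)\|^2=\|u(c^*c)\|^2=\int u^2d\nu,\qquad\|u(cc^*)c\|^2=\|c^*u(cc^*)\|^2=\int xu^2d\nu.\tag{5}$$
Hence (4) extends continuously to all $u\in L^2(\nu)$ and $g\in\mathcal P$.

We use the function $\chi$ that equals $1/x$ for $x>\lambda$ and 0 otherwise. Then $Y(\chi,0)=Pc$ represents a truncated SVD of $M_c$, and $g$ moves both of its factors. Set
$$\theta=2\alpha-\alpha^2\approx0.39455,$$
$$\beta_1=\theta(1-\theta)+\tfrac14(1-\rho)s_1\approx0.24840,\qquad\beta_2=(1-\alpha)s_1+\tfrac14(1-\rho)s_2\approx0.07385,$$
$$N(w)=\rho(1-\rho)\big(1-\tfrac12s_1w\big)^2+\beta_1w+\beta_2w^2.$$

**Lemma 7.** *Let $g,g'\in\mathcal P$ with $\|g\|^2=\|g'\|^2=w$. Then*
$$Y(\chi,g)=\big(\rho+\tfrac12s_1(1-\rho)w\big)\,c+\theta g+T(g),$$
*where $T(g)\in\mathcal S$ satisfies*
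$$\|T(g)\|^2=N(w),\qquad\|T(g)-T(g')\|^2\le(\beta_1+2\beta_2w)\|g-g'\|^2.$$

*Proof.* By (5) and polarization, $P\perp Q$, $Pc\perp Qc$, and
$$\|P\|^2=\|P'\|^2=\langle P,1\rangle=\langle P',1\rangle=\alpha,\qquad\|Pc\|^2=\langle Pc,c\rangle=\rho,$$
$$\|Kc\|^2=\|c^*K\|^2=\langle K,1\rangle=s_1,\qquad\|K\|^2=s_2.$$
Terms of (4) that differ in the number or direction of their non-edge letters are orthogonal. Hence all seven terms are pairwise orthogonal.

The first line of (4) has the stated component along $c$. Its remainder lies in $\mathcal S$, depends only on $w$, and has squared norm $\rho(1-\rho)(1-s_1w/2)^2$.

The second line is linear in $g$ and has squared norm $\big(\theta+\frac14(1-\rho)s_1\big)\|g\|^2$. Its component in $\mathcal P$ is $(\alpha+(1-\alpha)\alpha)g=\theta g$. Its remainder lies in $\mathcal S$ and has squared norm $\beta_1\|g\|^2$.

The third line lies in $\mathcal S$, and its values at $g$ and $g'$ have inner product $\beta_2\langle g,g'\rangle^2$. So its squared norm is $\beta_2w^2$, and the squared distance between the two values is
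$$2\beta_2\big(w^2-\langle g,g'\rangle^2\big)\le2\beta_2w\|g-g'\|^2.$$
Adding the three contributions proves the lemma. ∎

### D. Matching the Signs

**Lemma 8.** *There are $g_0\in\mathcal P$ and $\kappa,\gamma>0$ such that, in the entry reading, $\sigma\cdot\kappa Y(\chi,g_0)\ge\gamma$ almost surely.*

*Proof.* Let $\zeta$ be a standard Gaussian with density $\varphi$. Put
$$p=\Pr(\zeta>-\tfrac12)\approx0.69146,\qquad\mu=\mathbb E(\zeta+\tfrac12)_+=\tfrac p2+\varphi(\tfrac12)\approx0.69780,$$
and let $h(z)=(z+\frac12)_+-\mu-pz$. Then $\mathbb Eh(\zeta)=\mathbb E\,\zeta h(\zeta)=0$ and $\mathbb Eh'(\zeta)^2=p(1-p)$. Also,
$$v:=\mathbb Eh(\zeta)^2=\tfrac54p+\tfrac12\varphi(\tfrac12)-\mu^2-p^2\approx0.07532.$$

*Step 1: a map from $\mathcal S$ to $\mathcal P$.* For a unit vector $\xi\in\mathcal S$, the variable $\sigma\xi$ is a standard Gaussian independent of $\sigma$. Hence $f(\xi)=\sigma h(\sigma\xi)$ is orthogonal to the constants, to $\sigma$, and to $\xi$. It is independent of the elements of $\mathcal S$ orthogonal to $\xi$. Therefore $f(\xi)\in\mathcal P$, and $\|f(\xi)\|^2=v$.

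Let $h_j$ be the coefficients of $h$ in the orthonormal Hermite basis. For unit vectors $\xi,\xi'\in\mathcal S$ with $\langle\xi,\xi'\rangle=t$,
$$\|f(\xi)-f(\xi')\|^2=2\sum_jh_j^2(1-t^j)\le2(1-t)\sum_jjh_j^2=p(1-p)\|\xi-\xi'\|^2.\tag{6}$$

*Step 2: the scale.* The function $N(w)/w$ exceeds $1.06$ at $w=0.3$ and is below $0.985$ at $w=1/3$. Since $0.987<\theta^2p^2/v<0.989$, there is $w\in(0.3,1/3)$ with $N(w)/w=\theta^2p^2/v$. Put
$$\kappa=\frac1\theta\sqrt{\frac vw},\qquad g(\xi)=\frac{f(\xi)}{\kappa\theta}.$$
Then $\|g(\xi)\|^2=w$ and $\kappa^2N(w)=p^2$.

*Step 3: the fixed point.* By Lemma 7, the map $\xi\mapsto(\kappa/p)\,T(g(\xi))$ sends the unit sphere of $\mathcal S$ to itself. By Lemma 7 and (6), its squared Lipschitz constant is at most
$$\frac{(\beta_1+2\beta_2/3)(1-p)}{\theta^2p}<0.86.$$
The sphere is a complete metric space, so the map has a fixed point $\xi$. For $g_0=g(\xi)$, Lemma 7 gives
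$$\kappa Y(\chi,g_0)=\mu'\sigma+f(\xi)+p\xi,\qquad\mu'=\frac{\sqrt v}{\theta}\Big(\frac{\rho}{\sqrt w}+\tfrac12s_1(1-\rho)\sqrt w\Big).$$
The expression for $\mu'$ decreases in $w$ on $(0,1]$ and exceeds $0.700$ at $w=1/3$. Thus $\gamma:=\mu'-\mu>0$. By the definition of $f$,
$$\sigma\cdot\kappa Y(\chi,g_0)=(\sigma\xi+\tfrac12)_++\gamma\ge\gamma.\qquad∎$$

### E. Proof of the Upper Bound in Theorem 3

For a finite combination $g\in\mathcal P$ and a function $u$, let $A(u,g)$ be the matrix obtained from (3) by substituting $M_c$ for $c$ and $M_g$ for $g$. The rank of $A(\chi,g)$ is at most the number of eigenvalues of $SS^T/n$ above $\lambda$. This number is $(\alpha+o(1))n$ in probability.

Fix $\varepsilon>0$. Choose a finite combination $g\in\mathcal P$ with $\kappa\|Y(\chi,g)-Y(\chi,g_0)\|<\varepsilon$. For every polynomial $u$, the Marchenko–Pastur theorem and the moment bounds of Lemma 5 give
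$$\|(u-\chi)(SS^T/n)\|_{16}\to\|u-\chi\|_{L^{16}(\nu)}.$$
Each product in the expansion of (3) has at most seven factors from $\{c,c^*,g,g^*,K\}$. So by Hölder's inequality, a polynomial $u$ close enough to $\chi$ in $L^{16}(\nu)$ satisfies
$$\limsup_n\kappa\|A(\chi,g)-A(u,g)\|_2\le\varepsilon.$$
By continuity of $Y$, we can also require that $a=\kappa Y(u,g)$ is within $2\varepsilon$ of $\kappa Y(\chi,g_0)$. Lemma 8 then gives $\mathbb E(\gamma-\sigma a)_+^2\le4\varepsilon^2$, and Lemma 5 gives $\|\kappa A(u,g)-M_a\|_2\to0$.

Let $X=\sqrt n\,\kappa A(\chi,g)/\gamma$. The norm $\|A\|_2$ is the root mean square of the entries of $\sqrt nA$. Hence Lemma 6 and the triangle inequality give
$$\limsup_n\ \frac1{n^2}\,\mathbb E\sum_{ij}(1-S_{ij}X_{ij})_+^2\le\frac{9\varepsilon^2}{\gamma^2}.$$

Take $\delta>0$ with $\alpha+3\delta<0.222$, and take $\eta$ from Lemma 4. Markov's inequality yields
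$$\limsup_n\ \Pr\big(\operatorname{srank}(S)\ge0.222\,n\big)\le\frac{9\varepsilon^2}{\gamma^2\eta}.$$
Neither $\gamma$ nor $\eta$ depends on $\varepsilon$, so the left side is zero. ∎

## IV. Counting Sign Patterns

The entries of $LR^T$ are linear in each factor separately. Using this gives a better count than treating them as general quadratics.

**Lemma 9.** *Let $f_1,\dots,f_N$ be real polynomials in $x\in\mathbb R^a$ and $y\in\mathbb R^b$, each of degree at most one in $x$ and at most one in $y$. Their signs take at most $2\,(11/9)^N10^{a+b}$ values in $\{\pm1\}^N$.*

*Proof.* We use induction on $a+b$; the case $a+b=0$ is trivial. For an attained sign vector $s$, let $\Omega_s$ be the open set on which it is attained.

*Unbounded sets.* Each unbounded $\Omega_s$ has a limit direction at infinity in its $x$-projection or its $y$-projection. Choose linear forms $\ell(x)$ and $\ell'(y)$ that do not vanish on these finitely many directions. On each unbounded $\Omega_s$, one of the forms has an unbounded image, which is semialgebraic and so contains a half-line. Thus, for large $t$, every such $s$ is attained on one of at most four hyperplanes $\ell=\pm t$, $\ell'=\pm t$. By induction, there are at most $0.8\,(11/9)^N10^{a+b}$ such $s$.

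*Bounded sets.* Let $F=\sum_e\log|f_e|$. By Sard's theorem, $\nabla F$ has a regular value $(q,q')$. The function $F-\langle q,x\rangle-\langle q',y\rangle$ attains a maximum in each bounded $\Omega_s$, and its Hessian there is non-singular. With $z_e=1/f_e$, each maximum solves
$$z_ef_e=1\ \ (e\le N),\qquad\sum_ez_e\nabla_xf_e=q,\qquad\sum_ez_e\nabla_yf_e=q'.$$
The Jacobian of this system is non-singular at that solution, since eliminating $z$ leaves the Hessian. So the solution is isolated over $\mathbb C$.

The multihomogeneous Bézout theorem [18] applies to any square system in variable groups of sizes $a,b,N$ whose $i$-th equation has degrees at most $(d_i,d_i',d_i'')$ in these groups. It bounds the number of isolated solutions by the coefficient of $X^aY^bZ^N$ in $\prod_i(d_iX+d_i'Y+d_i''Z)$. Here that product is
$$(X+Y+Z)^N(Y+Z)^a(X+Z)^b.$$
Evaluating it at $(1,1,9)$ bounds the coefficient by $(11/9)^N10^{a+b}$. Adding the two counts completes the induction. ∎

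*Proof of the lower bound in Theorem 3.* Let $r=\lfloor0.113n\rfloor$, and suppose $S=\operatorname{sign}(LR^T)$ with $L,R\in\mathbb R^{n\times r}$. After a small perturbation and a change of basis, the top $r\times r$ block of $L$ is the identity. This leaves $2nr-r^2\le0.2133n^2$ variables. Since
$$\ln(11/9)+0.2133\ln10<0.692<\ln2,$$
Lemma 9 shows that only a fraction $e^{-\Omega(n^2)}$ of all sign matrices have sign rank at most $r$. ∎

## V. Conclusions

Non-negative factors of rank $k$ express exactly what unrestricted factors of rank $k-1$ express with row and column offsets. Nested matrices are the case in which only the offsets remain. For almost all square matrices, the number of features needed is now known within a factor of two, with or without non-negativity.

The lower bound also applies to the largest rounding rank of an $n\times n$ matrix. The upper bound uses the independence of the entries, and we do not claim it for every matrix. It is also asymptotic and does not give a practical algorithm. Does the typical value of $\operatorname{rrank}(B)/n$ converge? Can a matrix with a flat spectrum need more features than a random one?

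## Appendix

Both proofs use that distinct multilinear monomials in the entries of $S$ are orthonormal.

### A. Proof of Lemma 5

By linearity it suffices to treat diagrams $D$ and $E$; empty words are immediate.

**Inner products.** Two placements with the same terminals give the same monomial exactly when they differ by an isomorphism. Hence $\frac1n\mathbb E\operatorname{tr}(M_DM_E^T)\to\langle D,E\rangle$.

**Moments.** We use the separator argument of [9]. Let $D$ have $k$ non-terminal vertices, and let $q$ be a positive integer. Then $n^{qk}\,\mathbb E\operatorname{tr}[(Z_DZ_D^T)^q]$ counts the closed chains of $2q$ placements of $D$ that use each entry of $S$ an even number of times. Number the placements along the chain. Every index that is used occurs in at least two placements. Charge it $1/2$ to the first and $1/2$ to the last of these.

Consider a placement other than the first or the last. One of its terminals occurs in an earlier placement, and the other in a later one. Every edge on a path between them also occurs earlier or later. So some index on this path occurs both earlier and later, and is not charged here.

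The chain therefore uses at most $q(k+1)+1$ indices. This gives $\mathbb E\operatorname{tr}[(Z_DZ_D^T)^q]=O(n^{q+1})$, that is, $\|M_D\|_{2q}=O(1)$.

**Products.** Let $o$ be the junction of $D\otimes E$, and let $D\otimes E$ have $k$ non-terminal vertices. Expand $Z_DZ_E/\sqrt n$, and group the terms according to which vertices of $D-o$ receive the same index as which vertices of $E-o$. Each such pattern is a matching, say with $h$ pairs. Merge these pairs. Call a non-terminal vertex of the resulting multigraph *dead* if all its edges are doubled, and let $d$ be the number of dead vertices. Only $o$ and merged vertices can be dead.

Doubled edges cancel because $S_{ij}^2=1$. Summing over the dead vertices gives a factor $(1+o(1))n^d$. Summing over the other $k-h-d$ non-terminal vertices produces each monomial $O(1)$ times. So the root mean square entry of the pattern's contribution is
$$O\big(n^{-k/2+d+(k-h-d)/2}\big)=O\big(n^{(d-h)/2}\big).\tag{7}$$
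If the two outer terminals are merged with each other, there is one more non-terminal vertex, but only diagonal entries contribute. So (7) still holds, and only patterns with $d\ge h$ matter.

The empty pattern gives $Z_{D\otimes E}$. Suppose $h\ge1$. By (F1), each merged vertex has a path to the source within $D-o$. On this path, the successor of a dead vertex is again merged, and the source is not dead. Hence some merged vertex $z$ is not dead. So $d\ge h$ forces $o$ and all merged vertices other than $z$ to be dead.

In both $D$ and $E$, the dead vertices then have no outside neighbor except $z$. By (F1), they form the component of $o$ in $D-z$, and also in $E-z$. By (F2), the pattern is an isomorphism between the reversed last $\ell$ letters of $D$ and the first $\ell$ letters of $E$, for some $\ell\ge1$.

Conversely, each such isomorphism is a pattern with $d=h$. It contributes $1+o(1)$ times the matrix $Z$ of the word that remains. The number of these isomorphisms is the coefficient in (2). Thus $\|M_DM_E-M_{DE}\|_2\to0$. The difference is bounded in every $q$-norm, so by interpolation it tends to zero in every $q$-norm. ∎

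### B. Proof of Lemma 6

Let $D$ and $E$ be row-to-column diagrams. Expand $Z_D(i,j)Z_E(i,j)$ according to the matching between non-terminal vertices that receive equal indices. As in (7), a pattern with $h$ pairs and $d$ dead vertices has $L^2$ norm $O(n^{(d-h)/2})$.

Now only merged vertices can be dead. So the patterns that matter are those in which every merged vertex is dead. By (F3), they pair some series components of $D$ with series components of $E$ by isomorphisms, and the paired components cancel. An edge between the terminals cancels if it occurs in both diagrams. The number of isomorphisms between components $D'$ and $E'$ is $\mathbb E\,G_{D'}G_{E'}$.

This is Wick's multiplication rule [11]: a product of two Wick products is the sum, over partial pairings between their factors, of the covariances of the pairs times the Wick product of the unpaired factors. So, up to $o(1)$ in $L^2$, the variables $Z_D(i,j)$ and the constant 1 multiply as their counterparts in the entry reading do.

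By Bonami's inequality, a polynomial of degree $r$ in independent uniform signs has $L^q$ norm at most $(q-1)^{r/2}$ times its $L^2$ norm, for $q\ge2$. Hence the errors vanish in every $L^q$, and the rule can be iterated. All joint moments therefore converge to those of the entry reading.

By the method of moments, $S_{ij}$ and any finitely many $Z_D(i,j)$ with $D$ a series diagram converge jointly in law to $\sigma$ and the $G_D$. Up to $o(1)$ in $L^2$, the variable $Z_a(i,j)$ is the same polynomial in the former variables as $a$ is in the latter. So $(S_{ij},Z_a(i,j))$ converges in law to $(\sigma,a)$. Its fourth moments are bounded, which gives the claimed convergence of expectations. ∎
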